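\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lh}{\hat{\mathcal{L}}_{VIB}}

\title{Optimality of the Flexible Variational Information Bottleneck:\\ A Short Proof from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational Information Bottleneck (VIB) balances prediction against compression through a multiplier $\beta$. Kudo, Ono, Kanaya and Huang proved that, for the second-order Taylor approximation of the VIB objective, one least-squares fit serves every $\beta\in[0,1]$: as its error tends to zero, the resulting models approach the optimum uniformly in $\beta$. We give a short, self-contained proof of their theorem in its full generality. The objective is written as a constant plus an expected log ratio of Gaussian densities. Jensen's inequality then bounds all models at once, and a symmetry of the ratio gives the value of the proposed model. The proof solves no stationarity equation and computes no singular value decomposition, matrix inverse or determinant.
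\end{abstract}

\section{Introduction}

A useful representation $Z$ of an input $X$ keeps what is needed to predict a label $Y$ and little else. Information Bottleneck (IB) \citep{tishby} expresses this as the maximization of
\[
I(Z,Y)-\beta I(X,Z),
\]
and VIB \citep{alemi} replaces this quantity by a lower bound on which a neural network can be trained. Each value of $\beta$ ordinarily needs its own training run. Flexible VIB (FVIB), introduced by \citet{kudo}, needs only one run. Their main theorem justifies the method by showing that FVIB maximizes a Taylor approximation of the VIB objective for all $\beta\in[0,1]$ simultaneously.

The difficulty in the theorem is global optimality: a competing model may use any latent dimension, any classifier weights, and a different full covariance matrix at each input. Kudo et al.\ handle this by eliminating the covariances, the means and the weights in turn, in a calculation of about forty displayed equations. We avoid all three optimizations, as Table~\ref{tab:compare} summarizes.

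\begin{table}[ht]
\centering\small
\caption{How the two proofs carry out each task.}
\label{tab:compare}
\medskip
\begin{tabular}{lp{6.1cm}p{4.7cm}}
\toprule
Task & \citet{kudo} & This paper\\
\midrule
Bound over encoders & Imported trace--log-determinant lemma for $\Sigma$, then stationarity for $\mu$ & Jensen's inequality\\[2pt]
Bound over classifiers & Singular value decomposition, inverse and determinant identities, the imported lemma again & Equality of second moments, Jensen's inequality\\[2pt]
Value of FVIB & Back-substitution and a further expansion of the objective & Symmetry of a quadratic form\\
\bottomrule
\end{tabular}
\end{table}

We first state one lemma, which bounds the objective and evaluates it on the FVIB family. Next we deduce the main theorem, and with it the other theoretical results of Kudo et al. Finally, we identify the earlier ideas on which the argument draws. Appendix~\ref{app} contains the complete proofs. Beyond elementary algebra and calculus, they use only Jensen's inequality and the fact that a linear image of a Gaussian vector is Gaussian.

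\section{Analysis of the VIB Objective}

This section recalls the objective and the assumptions of \citet{kudo}, and then states the lemma.

\subsection{VIB and Its Taylor Approximation}

Let $(x_1,y_1),\dots,(x_N,y_N)$ be the training data, $p_\theta(z|x)$ an encoder, $q_\phi(y|z)$ a classifier and $r(z)$ a prior. Write $p_i:=p_\theta(\cdot|x_i)$. The VIB objective is the average over $i$ of $\E_{Z\sim p_i}[\log q_\phi(y_i|Z)]-\beta D_{KL}[p_i\|r]$. Let $T_y(z)$ be the second-order Taylor polynomial of $z\mapsto\log q_\phi(y|z)$ at $z=0$. All results below, like those of Kudo et al., concern the approximation
\begin{equation}\label{eq:objective}
\Lh(\theta,\phi;\beta):=\frac1N\sum_{i=1}^N\Bigl(\E_{Z\sim p_i}[T_{y_i}(Z)]-\beta D_{KL}[p_i\|r]\Bigr),\qquad \beta\in[0,1].
\end{equation}

\subsection{Settings and Notation}\label{sec:settings}

There are $d\ge2$ classes, and we put $m:=d-1$. The inputs lie in a set $\mathcal X$, the labels $y_i\in\R^d$ are one-hot, and every class occurs $N/d$ times. The models are
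\[
p_\theta(\cdot|x)=\mathcal N(\mu(x),\Sigma(x)),\qquad r=\mathcal N(0,I_\kappa),\qquad q_\phi(y|z)=y^\top\mathrm{Softmax}(Wz).
\]
Maximization over $\theta=\{\mu,\Sigma\}$ and $\phi=\{W\}$ ranges over all $\kappa\in\mathbb N$, all functions $\mu:\mathcal X\to\R^\kappa$, all functions $\Sigma$ with positive definite $\kappa\times\kappa$ values, and all $W\in\R^{d\times\kappa}$. At $\beta=0$ the divergence term is absent and, as in \citet{kudo}, the deterministic encoder $\Sigma=0$ is also admitted.

Fix any $K\in\R^{m\times m}$ with $K^\top K=d(I_m+\one\one^\top)$, where $\one$ denotes an all-ones vector. Such a $K$ exists because the right side is positive definite. The matrix $L$ of Kudo et al.\ and the \emph{label codes} $s_i$ are
\begin{equation}\label{eq:codes}
L:=[\,K\ \ 0\,]\in\R^{m\times d},\qquad s_i:=L\Bigl(y_i-\frac{\one}{d}\Bigr)\in\R^m .
\end{equation}

\subsection{The Optimal Value}

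With the convention $0\log0=0$, define
\[
M_\beta:=-\log d+\frac m2\,(1-\beta+\beta\log\beta).
\]

\begin{lemma}\label{lem}
Assume the settings of Section~\ref{sec:settings}. Let $\beta\in[0,1]$ and $a:=\sqrt{1-\beta}$.
\begin{itemize}
\item[(i)] Every model satisfies $\Lh(\theta,\phi;\beta)\le M_\beta$.
\item[(ii)] Let $h_1,\dots,h_N\in\R^m$. If $\kappa=m$, $W=aL^\top$, and $\mu(x_i)=ah_i$ and $\Sigma(x_i)=\beta I$ for every $i$, then
\[
\Lh(\theta,\phi;\beta)=M_\beta-\frac{1-\beta}{2N}\sum_{i=1}^N\|h_i-s_i\|^2 .
\]
\end{itemize}
\end{lemma}

Appendix~\ref{app:lem} gives the proof. Taking $h_i=s_i$ shows that a model as in (ii) with $\mu(x_i)=as_i$ is a global maximizer, which is Lemma~2.1 of \citet{kudo}.

The reason behind the lemma is that, for balanced classes, the label codes have the same second moments as a standard Gaussian. Up to a scale and a shift, the objective is a lower bound on the log likelihood of the codes under some centered Gaussian. That likelihood sees only second moments, so it is largest for the standard Gaussian. The latent dimension plays no part in this comparison.

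\section{Results}

We now apply the lemma to FVIB. The three statements in this section are due to \citet{kudo} and carry the same numbers as in their paper.

\subsection{Simultaneous Maximization for All $\beta$}

FVIB trains a function $h_\psi:\mathcal X\to\R^m$ by maximizing
\[
J_{FVIB}(\psi):=-\frac1N\sum_{i=1}^N\|h_\psi(x_i)-s_i\|^2 .
\]
Once $\beta$ is chosen, it uses the model
\[
\tilde\mu_{\beta,\psi}:=\sqrt{1-\beta}\,h_\psi,\qquad \tilde\Sigma_\beta:=\beta I,\qquad \tilde W_\beta:=\sqrt{1-\beta}\,L^\top .
\]

\begin{theorem}[Main theorem]\label{thm:main}
Assume the settings of Section~\ref{sec:settings}, and suppose that $J_{FVIB}(\psi_t)\to0$ as $t\to\infty$. Then, for each $\beta\in[0,1]$, the maximum of $\Lh(\theta,\phi;\beta)$ is attained and equals $M_\beta$, and
\[
\sup_{\beta\in[0,1]}\Bigl|\Lh(\tilde\mu_{\beta,\psi_t},\tilde\Sigma_\beta,\tilde W_\beta;\beta)-\max_{\theta,\phi}\Lh(\theta,\phi;\beta)\Bigr|
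=-\frac12J_{FVIB}(\psi_t)\longrightarrow0 .
\]
\end{theorem}

Progress in training also helps when the error does not tend to zero.

\begin{theorem}\label{thm:mono}
In the same settings, for each $\beta\in[0,1)$, the value $\Lh(\tilde\mu_{\beta,\psi},\tilde\Sigma_\beta,\tilde W_\beta;\beta)$ is a strictly increasing function of $J_{FVIB}(\psi)$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:thm}.

\subsection{Confidence at the Optimum}

Kudo et al.\ rescale the logits of FVIB after training, because the Taylor approximation caps the confidence of the classifier. The value of this cap comes out of the first step of our proof (Appendix~\ref{app:prop}).

\begin{proposition}\label{prop}
If $W$ and $z$ jointly maximize $T_{y_i}(z)$, then $y_i$ is the most probable class under $q_\phi(\cdot|z)$, and its probability is $e^d/(e^d+d-1)$.
\end{proposition}

\section{Related Works}

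\subsection{One Training Run for Many Values of $\beta$}

The proof in \citet{kudo} is the only earlier proof of Theorem~\ref{thm:main} known to us; our comparison is with its arXiv version. The same authors later considered regression \citep{kudoreg}. \citet{bae} obtain a whole rate--distortion curve from one run by using a hypernetwork. \citet{tavakoli} bound the loss incurred when one representation is frozen and a compressor and decoder are fitted for each $\beta$. Their bound concerns the exact IB objective rather than \eqref{eq:objective}.

\subsection{Linear Variational Autoencoders}

The closest arguments come from the study of variational autoencoders with linear Gaussian decoders. \citet{dai} and \citet{lucas} reduce these models to probabilistic principal component analysis (pPCA). \citet{sicks} extend the reduction to Taylor approximations of other likelihoods by solving for the encoder, and Kudo et al.\ adapt that calculation to the softmax.

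We take two ideas from \citet{lucas}: reading $\beta$ as the variance of an observation noise, and bounding the objective by a marginal likelihood. Our first use of Jensen's inequality is this standard evidence lower bound. Lucas et al.\ finish by invoking the spectral solution of pPCA \citep{tipping} and the matrix formula for its posterior. We need neither. Completing the square \emph{before} any optimization exposes codes with identity second moments, after which one line replaces each of those two results.

\subsection{Classical Ingredients}

Changing the distribution under which a Gaussian log density is averaged, while keeping its second moments, is the device in the usual proof that Gaussians maximize entropy \citep[Chapter~8]{cover}. The symmetry used for Lemma~\ref{lem}(ii) expresses the two factorizations of a correlated Gaussian pair, familiar from the test channel of Gaussian rate--distortion theory \citep[Chapter~10]{cover}. The codes $s_i$ are the vertices of a regular simplex, and least-squares classification with such codes is studied by \citet{mroueh}. Our contribution is to write \eqref{eq:objective} in a form, Equation~\eqref{eq:key} below, in which these elementary facts prove the whole theorem.

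\section{Conclusions}

The guarantee for FVIB can be proved without solving the optimization problem behind it. One identity shows both that no model exceeds $M_\beta$ and that FVIB falls short of $M_\beta$ by exactly $(1-\beta)/2$ times its mean squared error. Uniform convergence and monotonicity follow at once.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem}}\label{app:lem}

\begin{proof}
\textbf{Completing the square.}
Let $P:=I_d-\one\one^\top/d$ be the orthogonal projection onto $\one^\perp$, and set $U:=LP/\sqrt d$. For $u\in\one^\perp$, the definition of $L$ gives
\[
\|Lu\|^2=d\sum_{k<d}u_k^2+d\Bigl(\sum_{k<d}u_k\Bigr)^2=d\|u\|^2 .
\]
So $U$ sends $\one$ to $0$ and maps $\one^\perp$ isometrically onto $\R^m$. That is, $U^\top U=P$ and $UU^\top=I_m$. We have $s_i=\sqrt d\,Uy_i$, and class balance says that $\frac1N\sum_iy_iy_i^\top=I_d/d$. Hence
\begin{equation}\label{eq:moments}
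\|s_i\|^2=d\,y_i^\top Py_i=m,\qquad \frac1N\sum_{i=1}^Ns_is_i^\top=I_m .
\end{equation}
Put $B:=UW/\sqrt d$. For the model in (ii), $B=aLPL^\top/d=aUU^\top=aI_m$.

In terms of the logits $v=Wz$, the log likelihood is $y_i^\top v-\log\sum_ke^{v_k}$. At $v=0$ it has value $-\log d$, gradient $Py_i$ and Hessian $-P/d$. Since $P=U^\top U$,
\begin{equation}\label{eq:square}
T_{y_i}(z)=-\log d+s_i^\top Bz-\tfrac12\|Bz\|^2=M_0-\tfrac12\|s_i-Bz\|^2 .
\end{equation}
For $\beta=0$ this proves (i), and also (ii), where $BZ=h_i$ almost surely under $p_i$. From now on $\beta>0$.

\medskip\noindent
\textbf{The identity.}
Let $g_\beta$ denote the density of $\mathcal N(0,\beta I_m)$. Because $\|s_i\|^2=m$,
\[
\beta\log\frac{g_\beta(s_i-Bz)}{g_1(s_i)}=-\frac12\|s_i-Bz\|^2+\frac m2(\beta-\beta\log\beta)=T_{y_i}(z)-M_\beta .
\]
Substituting this and $D_{KL}[p_i\|r]=\E_{p_i}\log(p_i/r)$ into \eqref{eq:objective} yields
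\begin{equation}\label{eq:key}
\Lh(\theta,\phi;\beta)=M_\beta+\frac\beta N\sum_{i=1}^N\ell_i,
\qquad
\ell_i:=\E_{Z\sim p_i}\log\frac{r(Z)\,g_\beta(s_i-BZ)}{g_1(s_i)\,p_i(Z)} .
\end{equation}

\medskip\noindent
\textbf{Part (i).}
Let $\rho(s):=\int r(z)g_\beta(s-Bz)\,dz$. This is the density of $BG+\sqrt\beta\,G'$ for independent standard Gaussian vectors $G\in\R^\kappa$ and $G'\in\R^m$, so it is a centered, nondegenerate Gaussian density. Thus $\log(\rho/g_1)$ is a constant plus a quadratic form. By \eqref{eq:moments}, its average over the $s_i$ equals its mean under $g_1$. Applying Jensen's inequality on either side of this equality,
\[
\frac1N\sum_{i=1}^N\ell_i
\;\le\;\frac1N\sum_{i=1}^N\log\frac{\rho(s_i)}{g_1(s_i)}
\;=\;\int g_1\log\frac{\rho}{g_1}
\;\le\;\log\int\rho\;=\;0 .
\]
With \eqref{eq:key}, this proves (i).

\medskip\noindent
\textbf{Part (ii).}
Here $r=g_1$, $B=aI_m$ and $p_i(z)=g_\beta(z-ah_i)$. Since $a^2+\beta=1$, the form $\beta\|z\|^2+\|s-az\|^2=\|z\|^2+\|s\|^2-2as^\top z$ is symmetric in $s$ and $z$. In other words, $g_1(z)g_\beta(s-az)=g_1(s)g_\beta(z-as)$. Therefore
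\[
\ell_i=\E_{Z\sim p_i}\log\frac{g_\beta(Z-as_i)}{g_\beta(Z-ah_i)}
=\frac{\E_{Z\sim p_i}\bigl[\|Z-ah_i\|^2-\|Z-as_i\|^2\bigr]}{2\beta}
=-\frac{1-\beta}{2\beta}\|h_i-s_i\|^2,
\]
where the last step uses $\E_{p_i}Z=ah_i$. With \eqref{eq:key}, this proves (ii).
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:mono}}\label{app:thm}

\begin{proof}
Lemma~\ref{lem}(ii) with $h_i=h_\psi(x_i)$ gives
\begin{equation}\label{eq:affine}
\Lh(\tilde\mu_{\beta,\psi},\tilde\Sigma_\beta,\tilde W_\beta;\beta)=M_\beta+\frac{1-\beta}{2}J_{FVIB}(\psi),
\end{equation}
which proves Theorem~\ref{thm:mono}.

Now let $J_{FVIB}(\psi_t)\to0$. Then $h_{\psi_t}(x_i)\to s_i$ for every $i$. Equal inputs therefore have equal codes, so some function $h:\mathcal X\to\R^m$ satisfies $h(x_i)=s_i$ for all $i$. By Lemma~\ref{lem}, the model $(\sqrt{1-\beta}\,h,\tilde\Sigma_\beta,\tilde W_\beta)$ attains $M_\beta$, and no model exceeds it. By \eqref{eq:affine}, the model at time $t$ is at distance $\frac{1-\beta}{2}|J_{FVIB}(\psi_t)|$ from this maximum. Taking the supremum over $\beta\in[0,1]$ proves Theorem~\ref{thm:main}.
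\end{proof}

\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}

\begin{proof}
By \eqref{eq:square}, $T_{y_i}(z)\le M_0$, with equality exactly when $Bz=s_i$, that is, when $U(Wz-d\,y_i)=0$. The kernel of $U$ is spanned by $\one$, so the maximizing logits are $Wz=d\,y_i+c\one$ with $c\in\R$. Their softmax gives probability $e^d/(e^d+d-1)$ to the class of $y_i$ and $1/(e^d+d-1)$ to each other class.
\end{proof}

\end{document}
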